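# Sharp thresholds for estimation and variable selection in quantile partially linear single-index models with a weak link

Claude

*Autonomous unpublished manuscript*

**Abstract**

The index of a partially linear single-index model is identified only through the slope of the unknown link. We determine how small this slope may be in quantile regression. The dimension is fixed, and the index covariates have a density bounded above and below on a bounded convex set. The link is Lipschitz, with maximal slope comparable to its root mean square slope $a$, which may tend to zero. We construct an estimator that uses neither $a$ nor the smoothness of the link. It is asymptotically normal whenever $na^2\to\infty$ and the $L_2$ modulus of continuity of the link derivative at distance $(na^2)^{-1/3}$ is $o(a)$. Under a minimal signal condition, its SCAD version has the oracle property. For Hölder links of order $d>1$, these limits are attainable if and only if $a\gg n^{-(d-1)/(2d+1)}$. Below this level we find the minimax rate for the index, using a second, nonadaptive estimator, down to the order $a\asymp(n^{-2}\ln n)^{(d-1)/(4d+1)}$ at which consistency becomes impossible. The lower bounds hold for all estimators and are proved for a uniform design with asymmetric Laplace errors.

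*Keywords:* Minimax rate, oracle property, quantile regression, SCAD, single-index model, weak identification.

## 1. Introduction

A group of covariates can matter at one quantile level and hardly at all at another. For example, if $Y=Z^\top\beta+s(X^\top\gamma)\varepsilon$ with $s>0$ and independent noise, the link at level $\tau$ is $s(\cdot)$ times the $\tau$th quantile of $\varepsilon$. It is nearly flat when that quantile is near zero. This paper asks how flat the link $g$ may be when the conditional quantile [14] has the form $g(X^\top\gamma)+Z^\top\beta$.

Carroll et al. [7] studied this structure for conditional means. Wu et al. [24] and Ma and He [18] treated single-index quantiles. Our starting point is the work of Zhang, Lian and Yu [25], who give asymptotic normality and a SCAD oracle property for local minimizers of a spline check loss. They assume a fixed link of Hölder order $d\ge2$, smooth projections of the covariates on the index, and a positive definite information matrix. They point out that a constant link leaves the index unidentified. The same authors later allowed ultra-high dimension [26], and Luo et al. [17] constructed locally efficient estimators. To our knowledge, none of these results lets the information about the index vanish.

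Vanishing information is studied in econometrics as weak identification. Andrews and Cheng [2] treat parametric models, where a signal of size $a$ gives normal limits once $na^2\to\infty$. Kaji [13] gives a semiparametric theory local to a point of nonidentification. Lee [16] constructs tests that remain valid in a single-index mean model with a nearly flat link. Our two thresholds are analogous to those for $K$ weak instruments [8, 19], where the concentration parameter is compared with $K$ and with $\sqrt K$.

Write $a^2=\mathrm E\,g'(X^\top\gamma)^2$. Under conditions (C1)–(C3) below, we make four contributions.

(i) We obtain the normal limit and oracle property of [25] for links that may flatten with $n$. Smoothness enters only through one modulus of continuity, and the projections need no smoothness. Every fixed nonconstant Lipschitz link is covered.

(ii) We show that no estimator has these limits if the $o(a)$ in the modulus condition is relaxed to any fixed multiple of $a$.

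(iii) We find the minimax rate for the index below this threshold.

(iv) We locate, up to a constant factor, the point at which consistency is lost.

For a ball of links with $d=2$, the smoothness assumed in [25], the results are as follows.

| Slope | Minimax rate for $\gamma$ | Oracle limit |
|---|---|---|
| $a\gg n^{-1/5}$ | $(a\sqrt n)^{-1}$ | attained |
| $Cn^{-2/9}(\ln n)^{1/9}\le a=O(n^{-1/5})$ | $n^{-1}a^{-7/2}$ | impossible |
| $a\le cn^{-2/9}(\ln n)^{1/9}$ | no consistent estimator | impossible |

Our estimators differ from that of [25]. They require a density for $X$, a known constant $M$ in the assumptions, and a global nonconvex minimization. We do not treat growing dimension.

The main difficulty is that, near the threshold, one Newton step reduces the error by a factor that may tend to zero arbitrarily slowly. We therefore iterate on a lattice and control the score at all relevant lattice points without a logarithmic loss. Below the threshold we use estimates of the link whose noise exceeds their signal.

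Several tools are borrowed: complexity penalties [3], cross-fitted orthogonal scores [9], undersmoothing on separate folds [20], Powell's density weights [21], Le Cam's discretization [15], the quadratic approximation of Wang and Leng [23], estimation by pairwise tests [4], and Ingster's second moment method [12].

Section 2 treats estimation and Section 3 variable selection. Section 4 gives the rates below the threshold and the lower bounds. Section 5 applies the results to Hölder links. All proofs are in the Appendix.

## 2. Quantile partially linear single-index models

### 2.1. Estimation

We observe $n$ independent copies of $(Y,W)$, where $W=(X,Z)\in\mathbb R^q\times\mathbb R^p$, $q\ge2$, and
$$Y=m+e,\qquad m=g(U)+Z^\top\beta_0,\qquad U=X^\top\gamma_0,\qquad \Pr(e\le0\mid W)=\tau .$$
The law of $(W,e)$ is fixed and unknown, with $X$ scaled so that $|X|\le1$. The triple $(g,\gamma_0,\beta_0)$ may change with $n$.

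We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2$ norm over a new observation, and $\|\cdot\|_2$ for the Lebesgue $L_2$ norm on an interval. Let $\psi(t)=\tau-1(t\le0)$ and $\rho_\tau(t)=t\psi(t)$. Let $[t]_M$ be $t$ clipped to $[-M,M]$.

Split the sample into four equal folds, discarding at most three observations, and let $\mathbb P_j$ be the average over fold $j$. Put $N=\lceil\sqrt n\rceil$ and $b=n^{-1/6}$.

**Step 1.** Let $(\check g,\check\gamma,\check\beta,\check k)$ minimize
$$\mathbb P_1\rho_\tau\{Y-h(X^\top\gamma)-Z^\top\beta\}+Ak/n \tag{1}$$
over $k\in\{1,2,4,\dots\}$, unit vectors $\gamma$ with $\gamma_1\ge0$, vectors $|\beta|\le M$, and functions $h$ on $[-1,1]$ with $|h|\le M$ and $\|h''\|_2^2\le k^5/n$. Here $A$ is a constant. Call the fitted function $\check m$.

**Step 2.** Set
$$\check a^2=\mathbb P_2\,\check g'(X^\top\check\gamma)^2,\qquad V=\big([\check g'(X^\top\check\gamma)/\check a]_M\,X,\ Z\big),\qquad \hat w=\frac{1(|Y-\check m|\le b)}{2b}.$$

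**Step 3.** For a unit vector $\gamma$, call the level sets of $u_\gamma=\lfloor NX^\top\gamma\rfloor/N$ the $\gamma$-cells. On a cell $I$, let $\hat\pi_\gamma=\mathbb P_3(\hat wV1_I)/\mathbb P_3(\hat w1_I)$, with $0/0=0$. Put
$$\check\Phi=\mathbb P_4\,\hat w(V-\hat\pi_{\check\gamma})^{\otimes2},\qquad \check\Sigma=\tau(1-\tau)\,\mathbb P_4(V-\hat\pi_{\check\gamma})^{\otimes2}.$$

**Step 4.** Let the columns of $\check J$ be an orthonormal basis of $\check\gamma^\perp$, and let $J=\mathrm{diag}(\check J,I_p)$. For $t=(t_1,t_2)\in\mathbb R^{q-1}\times\mathbb R^p$, let $\gamma(t)$ be the unit vector along $\check\gamma+\check Jt_1/(\check a\sqrt n)$, and let $\beta(t)=\check\beta+t_2/\sqrt n$. Define
$$m_t=\check g\{X^\top\gamma(t)\}+Z^\top\beta(t),\qquad \Psi(t)=\sqrt n\,\mathbb P_4\{(V-\hat\pi_{\gamma(t)})\psi(Y-m_t)\}.$$
Starting from $t=0$, repeat the following $\lceil\ln n\rceil$ times: round $t$ to the nearest integer vector, then replace it by $t+(J^\top\check\Phi J)^{-1}J^\top\Psi(t)$. Return $(\gamma(t),\beta(t))$.

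Run these steps for the four cyclic orders of the folds. Average the outputs and normalize the index to obtain $\hat\xi=(\hat\gamma,\hat\beta)$. Let $\hat a,\hat\Phi,\hat\Sigma$ be the averages of $\check a,\check\Phi,\check\Sigma$. If an operation is undefined, any default value may be used.

### 2.2. Large-sample properties

Define
$$a=\|g'(U)\|,\qquad \nu=na^2,\qquad \omega(t)=\sup_{0\le s\le t}\Big\{\int_{-2}^{2-s}|g'(u+s)-g'(u)|^2du\Big\}^{1/2}.$$
The following conditions involve a constant $M\ge2$.

(C1) $X$ takes values in an open convex subset $\mathcal X$ of the unit ball, on which its density lies in $[1/M,M]$. Also $|Z|\le M$ and $\mathrm E\,\mathrm{cov}(Z\mid X)\succeq I_p/M$.

(C2) The conditional density $f(\cdot\mid W)$ of $e$ is at most $M$. On $[-1/M,1/M]$ it is at least $1/M$ and is $M$-Lipschitz.

(C3) $|\gamma_0|=1$, $\gamma_{01}\ge1/M$ and $|\beta_0|\le M$. The link is Lipschitz on $[-2,2]$, with $|g|\le M$, $0<a\le M$ and $|g'|\le Ma$.

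(C4) $\nu\to\infty$ and $\omega(\nu^{-1/3})=o(a)$.

Discrete covariates may enter $Z$. Condition (C2) permits heteroscedasticity with no smoothness in $W$. Condition (C3) makes $a$ the scale of the slope. Since translation is continuous in $L_2$, (C4) holds for every fixed Lipschitz link with $a>0$. For bounded multiples $g=\alpha_ng_0$ of such a link, with $\gamma_0$ fixed, it reduces to $n\alpha_n^2\to\infty$.

Let $w=f(0\mid W)$, and let $\Pi F=\mathrm E(wF\mid U)/\mathrm E(w\mid U)$ be the weighted projection used in [25]. Put
$$D=(g'(U)X/a,\ Z),\qquad \tilde D=D-\Pi D,\qquad \Phi=\mathrm E\,w\tilde D^{\otimes2},\qquad \Sigma=\tau(1-\tau)\mathrm E\,\tilde D^{\otimes2},$$
and $G_n=n^{-1/2}\sum_i\tilde D_i\psi(e_i)$. Lemma 1 shows that the Moore–Penrose inverse $\Phi^+$ is bounded. These matrices may vary with $n$, so "asymptotically normal" means that the bounded Lipschitz distance to the stated normal law tends to zero.

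**Theorem 1.** *There is $A_0$, depending only on $M,\tau,p,q$, such that for fixed $A\ge A_0$ and under (C1)–(C4),*
$$\sqrt n\begin{pmatrix}a(\hat\gamma-\gamma_0)\\ \hat\beta-\beta_0\end{pmatrix}=\Phi^+G_n+o_p(1).$$
*This vector is asymptotically $\mathcal N(0,\Phi^+\Sigma\Phi^+)$. Moreover, $\hat a/a-1$, $\hat\Phi-\Phi$ and $\hat\Sigma-\Sigma$ are $o_p(1)$.*

We have $\Phi^+=J_0(J_0^\top\Phi J_0)^{-1}J_0^\top$ for any basis matrix $J_0$ of $(\gamma_0,0)^\perp$. For fixed parameters, undoing the scaling by $a$ therefore gives exactly the covariance in Theorem 2 of [25]. From now on $A\ge A_0$ is fixed.

## 3. Penalized variable selection

The two parts of $\xi=(\gamma,\beta)$ are estimated at different rates, so we penalize $\vartheta(\xi)=\sqrt n(\hat a\gamma,\beta)$. Let $p_\lambda$ be the SCAD penalty [11], given by $p_\lambda(0)=0$ and $p_\lambda'(v)=\min\{\lambda,(3.7\lambda-v)_+/2.7\}$. Put $\hat H=\hat\Phi+(\hat\gamma,0)^{\otimes2}$. Let $\tilde\xi=(\tilde\gamma,\tilde\beta)$ be any global minimizer, subject to $|\gamma|=1$, of
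$$Q_n(\xi)=\{\vartheta(\xi)-\vartheta(\hat\xi)\}^\top\hat H\{\vartheta(\xi)-\vartheta(\hat\xi)\}+\sum_{j=1}^{q+p}p_\lambda(|\vartheta_j(\xi)|). \tag{2}$$
Let $\mathcal A$ be the support of $\xi_0=(\gamma_0,\beta_0)$. Let $s_n$ be the smallest absolute value of a nonzero coordinate of $\sqrt n(a\gamma_0,\beta_0)$.

**Theorem 2.** *Assume (C1)–(C4). Let $\lambda$, possibly random, satisfy $\lambda\to\infty$ and $\lambda/s_n\to0$ in probability. Then $\tilde\xi$ has support $\mathcal A$ with probability tending to one, and*
$$\sqrt n\big(a(\tilde\gamma-\gamma_0),\ \tilde\beta-\beta_0\big)_{\mathcal A}=(\Phi_{\mathcal{AA}})^+G_{n,\mathcal A}+o_p(1).$$
*This vector is asymptotically $\mathcal N\{0,(\Phi_{\mathcal{AA}})^+\Sigma_{\mathcal{AA}}(\Phi_{\mathcal{AA}})^+\}$, which is the law in Theorem 1 for the model containing only the relevant variables.*

If the nonzero coefficients are bounded away from zero, the choice $\lambda^2=\ln(2+n\hat a^2)$ meets both requirements.

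## 4. Estimation below the oracle threshold

### 4.1. A tournament estimator

The next estimator uses $\mathcal X$, an integer $K$, and a deterministic number $\bar a\in[a/2,2a]$.

Fix $\eta\le1/(16M^3)$ and finitely many centers $x_0$ such that each ball $B(x_0,2\eta)$ lies in $\mathcal X$. Choose them so that the union $\mathcal X^\circ$ of the balls $B(x_0,\eta/2)$ misses at most volume $1/(2M^4)$ of $\mathcal X$. Put
$$\mathrm{dist}(\xi,\xi')=\bar a|\gamma-\gamma'|+|\beta-\beta'|,\qquad \epsilon=K^{3/2}/(n\bar a).$$
The candidate set $\Xi$ is a maximal $\epsilon$-separated subset of
$$\{\xi:\ |\gamma|=1,\ \gamma_1\ge0,\ |\beta-\check\beta|\le\bar a(n\bar a^2)^{-1/4}\}.$$

For a pair $\xi,\xi'\in\Xi$ and a center $x_0$, let $s_\xi=(x-x_0)^\top\gamma$ and
$$\Omega=\{x\in B(x_0,2\eta):\ |s_\xi|\le\eta,\ |s_{\xi'}|\le\eta\}.$$
Dividing the range $[-\eta,\eta]$ of $s_\xi$ into $N$ equal intervals divides $\Omega$ into $N$ sets, the $\xi$-cells. We need three further objects.

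- $\hat h_\xi^{(j)}$ is the step function on $[-\eta,\eta]$ whose values are the empirical $\tau$th quantiles of $Y-Z^\top\beta$ in the $\xi$-cells. They are computed from fold $j$ and clipped to $[-2M,2M]$. Empty cells get zero.
- $\mathcal R_\xi$ subtracts from a function on $\Omega$ its Lebesgue average over each $\xi$-cell, and returns zero outside $\Omega$.
- $\mathcal S$ is the de la Vallée Poussin operator on $[-\eta,\eta]$. It multiplies the $j$th cosine coefficient by $\min\{1,(2-j/K)_+\}$.

Define
$$V_{\xi\xi'}=\mathcal R_\xi\{(\mathcal S\hat h^{(2)}_{\xi'})(s_{\xi'})\}+1_\Omega Z^\top(\beta'-\beta),$$
$$T(\xi,\xi')=\sum_{x_0}\mathbb P_4\big[V_{\xi\xi'}\,\psi\{Y-Z^\top\beta-\hat h_\xi^{(3)}(s_\xi)\}\big].$$
This statistic measures the lack of fit of $\xi$ in the direction suggested by $\xi'$. Say that $\xi'$ *beats* $\xi$ if $T(\xi,\xi')\ge T(\xi',\xi)$. The estimator $\hat\xi_T=(\hat\gamma_T,\hat\beta_T)$ minimizes
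$$\mathrm{rad}(\xi)=\max\{\mathrm{dist}(\xi,\xi'):\ \xi'\text{ beats }\xi\}.$$

**Theorem 3.** *There are $c_1,c_2>0$, depending only on $M,\tau,p,q,\mathcal X$, with the following property. If (C1)–(C3) hold, $\nu\to\infty$, and*
$$\nu^{1/3}\le K\le c_2\,\nu^{2/5}(\ln\nu)^{-1/5},\qquad \omega(1/K)\le c_1a,$$
*then $|\hat\gamma_T-\gamma_0|=O_p(K^{3/2}/\nu)$.*

### 4.2. Lower bounds

The *reference law* has $X,Z,e$ independent, $X$ uniform on the unit ball, $Z$ uniform on $\{0,1\}^p$, and error density $f(t)=\tau(1-\tau)e^{-\rho_\tau(t)}$. It satisfies (C1) and (C2) for large $M$. We take $\beta_0=0$ and $\gamma_0=\gamma_\theta=(\cos\theta,\sin\theta,0,\dots,0)$ with $0\le\theta\le3\pi/8$. Estimators of $\gamma_0$ are unit vectors.

Fix a 1-periodic $C^\infty$ function $\phi$ that vanishes near the integers and has $\int_0^1\phi'^2=1$. For signs $\sigma_j=\pm1$, let
$$g_\sigma(u)=\bar a\{\kappa u+\alpha K^{-1}\sigma_{\lfloor Ku\rfloor}\phi(Ku)\}, \tag{3}$$
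where $\kappa\in\{0,1\}$ and $\alpha\in(0,1]$ are fixed. As $K\to\infty$, we have $a^2=\bar a^2\{\kappa^2+\alpha^2+o(1)\}$ uniformly in $\sigma$. For $\bar a\le1$, these links satisfy (C3) when $M$ is large.

**Theorem 4.** *Consider the reference law and the links (3), with $\bar a\le1$ and $\bar\nu=n\bar a^2\to\infty$. There are constants $c,C_0>0$ such that the following hold, also along subsequences.*

*(i) Let $\kappa=1$ and $K=\bar\nu^{1/3}$. However small $\alpha$ is, no estimator has the limit law of Theorem 1, or that of Theorem 2, along all sequences of signs and all $\theta_n\to\pi/4$.*

*(ii) Let $\kappa=0$, $\alpha=1$ and $\bar\nu^{1/3}\le K\le\bar\nu^{1/2}$. For large $n$, every estimator satisfies*
$$\sup_{\sigma,\theta}\Pr\big(|\hat\gamma-\gamma_\theta|\ge cK^{3/2}/\bar\nu\big)\ge1/4 .$$

*(iii) Let $\kappa=0$, $\alpha=1$ and $K\ge C_0\bar\nu^{2/5}(\ln\bar\nu)^{-1/5}$. Every estimator satisfies*
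$$\sup_{\sigma,\theta}\Pr(|\hat\gamma-\gamma_\theta|\ge c)\ge1/2-o(1).$$

The links in (i) have $\omega\le C\alpha a$, and they are smooth and increasing for small $\alpha$. Hence the $o(a)$ in (C4) cannot be replaced by any fixed multiple of $a$, even when the support of $\gamma_0$ is known. Parts (ii) and (iii) match the rate and the upper limit on $K$ in Theorem 3.

## 5. An application to Hölder links

Fix $d>1$, and let $j$ be the largest integer below $d$. For a sequence $\bar a\to0$, let $\mathcal H_n$ consist of the triples satisfying (C3), $\bar a/2\le a\le2\bar a$, and $|g^{(j)}(u)-g^{(j)}(v)|\le|u-v|^{d-j}$. Put
$$a_n^{\rm or}=n^{-(d-1)/(2d+1)},\qquad a_n^{\rm con}=(n^{-2}\ln n)^{(d-1)/(4d+1)} .$$

**Corollary 1.** *Let $M$ be large. There are $c,C>0$ for which the following hold. The positive statements hold under (C1) and (C2), and the negative ones under the reference law.*

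*(i) The limit law of Theorem 1 is attainable along all sequences in $\mathcal H_n$ if and only if $\bar a/a_n^{\rm or}\to\infty$. The same is true of the oracle property, for nonzero coefficients bounded away from zero. The estimators use neither $d$ nor $\bar a$.*

*(ii) If $\bar a\ge Ca_n^{\rm con}$, the minimax rate in probability for $\gamma_0$ over $\mathcal H_n$ is*
$$\max\big\{(\bar a\sqrt n)^{-1},\ n^{-1}\bar a^{-(4d-1)/(2d-2)}\big\}.$$

*(iii) If $\bar a\le ca_n^{\rm con}$, no estimator of $\gamma_0$ is uniformly consistent over $\mathcal H_n$.*

The second transition is abrupt. At $\bar a=Ca_n^{\rm con}$ the error still decays as a power of $n$, and a constant factor lower it does not tend to zero. We do not settle adaptation, or the optimal rate for $\beta_0$, below $a_n^{\rm or}$.

## Appendix: Technical proofs

The constants $c,C$ do not depend on $n$, which is taken large. We write $O_2(x)$ for a function whose norm is at most $Cx$.

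If $1/2\le|\gamma|\le1$, then $X^\top\gamma$ has a density bounded by $C$. Integrating along segments gives, for $\gamma,\gamma'$ joined by a segment of such vectors,
$$\begin{gathered}\|h(X^\top\gamma)\|\le C\|h\|_2,\qquad \|h(X^\top\gamma)-h(u_\gamma)\|\le C\|h'\|_2/N,\\ \|h(X^\top\gamma)-h(X^\top\gamma')\|\le C|\gamma-\gamma'|\,\|h'\|_2 .\end{gathered}\tag{A.1}$$
We use the balls of Section 4.1 throughout. Since $\Pr(X\notin\mathcal X^\circ)\le1/(2M^3)$,
$$\|1_{\mathcal X^\circ}g'(U)\|^2\ge a^2/2,\qquad \mathrm E\{1_{\mathcal X^\circ}\mathrm{cov}(Z\mid X)\}\succeq I_p/(2M). \tag{A.2}$$

**Lemma 1.** *Assume (C1)–(C3).*

*(a) The kernel of $\Phi$ is spanned by $(\gamma_0,0)$, and its other eigenvalues lie in $[c,C]$.*

*(b) Suppose $K\ge1$ and $\omega(1/K)/a$ is below a small constant. For a unit vector $\gamma$ with $\gamma_1\ge0$, any $\beta$, and any functions $h_{x_0}$, let*
$$\delta^2=\sum_{x_0}\big\|1_{B(x_0,\eta)}\{m-Z^\top\beta-h_{x_0}(X^\top\gamma)\}\big\|^2 .$$
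*Then $|\beta-\beta_0|+a\min(|\gamma-\gamma_0|,1/K)\le C\delta$.*

*Proof.* (a) The vector $\tilde D$ is bounded and orthogonal to $(\gamma_0,0)$. Let $v\perp\gamma_0$. Conditioning on $X$ gives $\|\tilde D^\top(v,z)\|\ge c|z|$.

On $\mathcal X^\circ$ the density of $U$ is at least $c$, and the joint density of $(U,v^\top X/|v|)$ is at most $C$. The conditional density is therefore bounded, so $\mathrm{var}(v^\top X\mid U)\ge c|v|^2$ there. By (A.2), $\|\tilde D^\top(v,z)\|\ge c|v|-C|z|$. The two bounds and $w\ge1/M$ prove (a).

(b) Conditioning on $X$ and using (A.2) gives $|\beta-\beta_0|\le C\delta$. Hence $g(x^\top\gamma_0)-h_{x_0}(x^\top\gamma)$ has $L_2$ norm at most $C\delta$ on $B(x_0,\eta)$.

Assume $\gamma\ne\gamma_0$. There is a unit vector $v\perp\gamma$ with
$$v^\top\gamma_0=\varsigma:=|\gamma-\gamma_0||\gamma+\gamma_0|/2\ge|\gamma-\gamma_0|/(2M).$$
Let $z=\min(\eta\varsigma/2,1/K)$. Translation by $zv/\varsigma$ maps $B(x_0,\eta/2)$ into $B(x_0,\eta)$ and preserves $x^\top\gamma$. Therefore $\|1_{\mathcal X^\circ}\{g(U+z)-g(U)\}\|\le C\delta$. Also
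$$g(U+z)-g(U)=zg'(U)+O_2\{z\omega(1/K)\}.$$
Now (A.2) gives $za\le C\delta$. □

**Lemma 2.** *Assume (C1)–(C3). Let $k\to\infty$ be deterministic powers of two, put $r=\sqrt{k/n}$, and suppose $\omega(1/k)\le kr$. If $A\ge A_0$, then with probability tending to one, $\|\check m-m\|\le Cr$ and $\|\check g''\|_2\le Ck^2r$.*

*Proof.* Let $g_k(u)=(k/2)\int_{-1/k}^{1/k}g(u+s)\,ds$ on $[-1,1]$. Minkowski's inequality and $\omega(2/k)\le2\omega(1/k)$ give
$$\|g_k-g\|_2\le r,\qquad \|g_k'-g'\|_2\le kr,\qquad \|g_k''\|_2\le k^2r. \tag{A.3}$$
Let $\mathcal F_j$ be the set of regression functions allowed in (1) at level $j$. These sets increase with $j$, and $\mu_k=g_k(U)+Z^\top\beta_0\in\mathcal F_k$. Put $L_\mu=\rho_\tau(Y-\mu)-\rho_\tau(Y-m)$. Then $|L_\mu|\le|\mu-m|\le C$, and (C2) gives
$$c_0\|\mu-m\|^2\le\mathrm EL_\mu\le C\|\mu-m\|^2 .$$

For $t\ge j$, put $\varrho=\sqrt{t/n}$ and consider $\{\mu\in\mathcal F_j:\|\mu-m\|\le\varrho\}$. Each member is an affine function of $W$ plus $h_0(X^\top\gamma)$, where $h_0(0)=h_0'(0)=0$ and $\|h_0''\|_2\le\Lambda:=j^2\varrho$.

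The sup-norm $x$-entropy of these $h_0$ is at most $C(\Lambda/x)^{1/2}$ [5]. They are $\Lambda$-Lipschitz, so a net for $\gamma$ adds at most the same order. Given a net element, the affine part lies in a finite-dimensional set of diameter $C\varrho$. The total entropy is thus at most $Cj(\varrho/x)^{1/2}$ for $x\le\varrho$. The bracketing integral $\mathcal J$ of the corresponding losses is at most $C\sqrt j\,\varrho$.

Let $S_{j,t}$ be the supremum of $|(\mathbb P_1-\mathrm E)L_\mu|$ over this set. For uniformly bounded classes of $L_2$ radius $\varrho$, Lemma 3.4.2 of [22] gives
$$\mathrm ES_{j,t}\le C\{\mathcal J/\sqrt n+\mathcal J^2/(n\varrho^2)\}\le C\sqrt{jt}/n .$$
Bousquet's inequality [6] gives $S_{j,t}\le2\mathrm ES_{j,t}+C(\varrho\sqrt{x/n}+x/n)$ with probability at least $1-e^{-x}$.

Take $j=t/A_1$, with $A_1$ a large power of two, and $x=ct$ with $c$ small. With probability tending to one, $S_{t/A_1,t}\le c_0t/(4n)$ for all powers of two $t\ge A_1k$. For $\mu\in\mathcal F_j$, use the least such $t$ that is at least $A_1j$ and $n\|\mu-m\|^2$. This yields
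$$|(\mathbb P_1-\mathrm E)L_\mu|\le\tfrac{c_0}2\{\|\mu-m\|^2+A_1(j+k)/n\}.$$
Comparing $\check m$ with $\mu_k$ in (1) now gives
$$\tfrac{c_0}2\|\check m-m\|^2+(A-c_0A_1/2)\,\check k/n\le(A+C)\,k/n .$$
The lemma follows with $A_0=c_0A_1$. □

Under (C4), choose $x_n\to0$ so slowly that $x_n\nu^{1/3}\to\infty$ and $\omega(\nu^{-1/3})/a=o(x_n^{5/2})$. Let $k\asymp x_n\nu^{1/3}$ be a power of two. Subadditivity of $\omega$ gives $\omega(1/k)=o(ax_n^{3/2})$. Thus Lemma 2 applies, and
$$kr=o(a),\qquad k^3=o(n). \tag{A.4}$$
We keep this $k$ through the proof of Theorem 1. Let $\Pi_\gamma$ denote $w$-weighted averaging over the $\gamma$-cells.

**Lemma 3.** *Assume (C1)–(C4). There are events, determined by the first two folds and with probability tending to one, on which the following hold. The bounds are uniform over unit vectors $\gamma$ within any fixed multiple of $r/a$ of $\gamma_0$.*

*(a) $a|\check\gamma-\gamma_0|+|\check\beta-\beta_0|+\|\check m-m\|\le Cr$, and $\check a/a=1+o(1)$.*

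*(b) $g(X^\top\gamma)-g(U)=g'(U)X^\top(\gamma-\gamma_0)+O_2(kr|\gamma-\gamma_0|)$.*

*(c) $(g-\check g)(X^\top\gamma)$ has norm at most $Cr$. It equals a function constant on $\gamma$-cells plus $O_2(kr/N)$.*

*(d) $\|V-\Pi_\gamma V-\tilde D\|=o(1)$.*

*Proof.* Since $r/a=o(1/k)$, Lemma 2 and Lemma 1(b) with $K=k$ give the first bound in (a). For $|\gamma|\le1$ and $|\gamma-\gamma_0|\le Cr/a$, (A.1) and (A.3) give $\|g'(X^\top\gamma)-g'(U)\|\le Ckr$. Integrating along a segment proves (b).

Put $h=g_k-\check g$. Then $\|h''\|_2\le Ck^2r$. Also $\|h(X^\top\check\gamma)\|\le Cr$, by (A.3), the first bound in (a), and $|g'|\le Ma$. On a bounded convex domain,
$$\|\nabla F\|_{L_2}\le C(k\|F\|_{L_2}+k^{-1}\|\nabla^2F\|_{L_2})\qquad(k\ge1);$$
see [1, Theorem 5.2]. Hence $\|h'(X^\top\check\gamma)\|\le Ckr$. By (A.1), and then by integration along a segment,
$$\|h'(X^\top\gamma)\|\le Ckr,\qquad \|h(X^\top\gamma)\|\le Cr$$
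for all the above $\gamma$.

If $u,u'$ lie in an interval $I$ of length $1/N$, then $|h(u)-h(u')|\le N^{-1}\{|h'(u)|+\int_I|h''|\}$. Therefore
$$\|h(X^\top\gamma)-h(u_\gamma)\|\le C(kr/N+k^2r/N^2)\le Ckr/N .$$
Applying (A.1) and (A.3) to $g-g_k$ completes (c).

These bounds also give $\|\check g'(X^\top\check\gamma)-g'(U)\|\le Ckr=o(a)$. Since $g'(U)/a$ is bounded by $M$, the Markov and Chebyshev inequalities show that $\check a/a\to1$ in probability. Shrinking the events slightly gives (a) and $\|V-D\|=o(1)$.

The function $g_k'(u_\gamma)/a$ is bounded, constant on $\gamma$-cells, and within $o(1)$ of $g'(U)/a$. Multiplication by it commutes with $\Pi_\gamma$, and multiplication by $g'(U)/a$ commutes with $\Pi$. So (d) follows once we show that $\|\Pi_{\gamma_n}W-\Pi W\|\to0$ whenever $|\gamma_n-\gamma_0|\to0$.

Pass to a subsequence along which $\gamma_0\to\gamma_\infty$. Let $P_n$ be either $\Pi_{\gamma_n}$ or $\Pi$, viewed as an orthogonal projection for the $w$-weighted inner product. Let $F$ be a weak limit point of $P_nW_j$.

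Each $P_nW_j$ has zero distributional derivative in the directions orthogonal to its index vector. So $F$ has zero derivative in the directions orthogonal to $\gamma_\infty$. By convexity of $\mathcal X$, it is a function of $X^\top\gamma_\infty$.

Every continuous function of $X^\top\gamma_\infty$ is a uniform limit of elements of the ranges of $P_n$, and is therefore orthogonal to $W_j-F$. Hence $F$ is the projection of $W_j$ on the functions of $X^\top\gamma_\infty$. Finally,
$$\mathrm Ew(P_nW_j)^2=\mathrm EwW_jP_nW_j\to\mathrm EwF^2,$$
so the convergence is strong. Both choices of $P_n$ have the same limit, which proves (d). □

In Lemmas 4 and 5 we condition on the first two folds and work on these events.

**Lemma 4.** *For each integer $s\ge1$, uniformly in $\gamma$, $(\mathrm E\|\hat\pi_\gamma-\Pi_\gamma V\|^{2s})^{1/(2s)}\le C_sn^{-1/6}$.*

*Proof.* Let $\Delta=\check m-m$ and $\bar w=\mathrm E(\hat w\mid W)$. By (C2),
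$$|\bar w-w|\le C(b+|\Delta|),\qquad \bar w+\Delta^2\ge c .$$
Let $\bar\pi$ be the $\bar w$-weighted cell average of $V$. On each cell $I$,
$$\mathrm E\{w(\bar\pi-V)1_I\}=\mathrm E\{(w-\bar w)(\bar\pi-V)1_I\}.$$
As $V$ is bounded, $\|\bar\pi-\Pi_\gamma V\|\le C(b+r)$.

Put $v_I=\mathrm E\bar w1_I$. The number $n_I$ of observations of fold 3 in $I$ with $\hat w>0$ is binomial with mean $nbv_I/2$. Given $n_I\ge1$, the value $\hat\pi_I$ is an average of $n_I$ independent bounded vectors with mean $\bar\pi_I$. Thus
$$\mathrm E|\hat\pi_I-\bar\pi_I|^{2s}\le C_s\mathrm E(1+n_I)^{-s}\le C_s(nbv_I)^{-s}.$$
By Minkowski's inequality, $\sum_Iv_I|\hat\pi_I-\bar\pi_I|^2$ has $L_s$ norm at most $C_sN/(nb)$. Moreover, $\|\hat\pi_\gamma-\bar\pi\|^2$ is at most $C$ times this sum plus $C\|\Delta\|^2$. Each of $b$, $r$ and $\{N/(nb)\}^{1/2}$ is $O(n^{-1/6})$. □

Let $t_*$ satisfy $(\gamma(t_*),\beta(t_*))=\xi_0$. By Lemma 3(a), $|t_*|\le C_1\sqrt k$. Differentiating $\gamma(t)$ shows that, uniformly for $|t-t_*|\le C_1\sqrt k$,
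$$\sqrt n\big(a\{\gamma(t)-\gamma_0\},\ \beta(t)-\beta_0\big)=J(t-t_*)+o(|t-t_*|). \tag{A.5}$$
Let $\mathcal T$ be the set of integer vectors in this ball, and put $G=\sqrt n\,\mathbb P_4\tilde D\psi(e)$.

**Lemma 5.** $\displaystyle\max_{t\in\mathcal T}\frac{|\Psi(t)-G-\Phi J(t_*-t)|}{1+|t-t_*|}=o_p(1).$

*Proof.* Write $\gamma=\gamma(t)$. By Lemma 3(b) and (A.5),
$$m-m_t=n^{-1/2}D^\top J(t_*-t)+(g-\check g)(X^\top\gamma)+O_2\{o(1)\,n^{-1/2}|t-t_*|\}.$$
In particular, $\|m-m_t\|\le Cr$. Now $w(V-\Pi_\gamma V)$ is orthogonal to functions constant on $\gamma$-cells, and $\sqrt n\,kr/N\to0$. Lemma 3(c) and (d) therefore give
$$\sqrt n\,\mathrm E\{w(V-\Pi_\gamma V)(m-m_t)\}=\Phi J(t_*-t)+o(1+|t-t_*|).$$
By (C2), $\mathrm E\{\psi(Y-m_t)\mid W\}=w(m-m_t)+O\{(m-m_t)^2\}$, and $\sqrt n\,r^2\to0$. So the numerator in the lemma is at most $o(1+|t-t_*|)+R_t$, where
$$R_t=C\sqrt k\,\|\hat\pi_\gamma-\Pi_\gamma V\|+\big|\Psi(t)-G-\mathrm E\{\Psi(t)\mid\text{fold }3\}\big| .$$

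The first term of $R_t$ tends to zero in every $L_{2s}$, uniformly in $t$, by Lemma 4 and (A.4). Given fold 3, the second term is a normalized centered sum of bounded independent vectors. Their second moment is at most
$$C\{\|V-\hat\pi_\gamma-\tilde D\|^2+\|m-m_t\|\}.$$
Rosenthal's inequality, Lemma 3(d) and Lemma 4 thus give $\max_t\mathrm ER_t^{2s}\to0$ for $s\ge2$. Taking $2s>p+q$,
$$\mathrm E\max_{t\in\mathcal T}\Big(\frac{R_t}{1+|t-t_*|}\Big)^{2s}\le\max_{t\in\mathcal T}\mathrm ER_t^{2s}\sum_{t\in\mathbb Z^{p+q-1}}(1+|t-t_*|)^{-2s}\to0 .\qquad\square$$

**Proof of Theorem 1.** Given the first three folds, $\check\Phi$ has variance $O\{1/(nb)\}$ and mean $\mathrm E\bar w(V-\hat\pi_{\check\gamma})^{\otimes2}$. This mean is $\Phi+o_p(1)$ by Lemmas 3 and 4. Hence $\check\Phi=\Phi+o_p(1)$, and likewise $\check\Sigma=\Sigma+o_p(1)$.

The matrix $J$ is within $o_p(1)$ of an orthonormal basis matrix of $(\gamma_0,0)^\perp$. By Lemma 1(a),
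$$G^*=(J^\top\Phi J)^{-1}J^\top G=O_p(1),\qquad JG^*=\Phi^+G+o_p(1).$$

Let $t^{(l)}$ be the iterates of Step 4. By Lemma 5, there is $z_n=o_p(1)$, not depending on $l$, such that
$$|t^{(l+1)}-t_*-G^*|\le z_n(1+|t^{(l)}-t_*-G^*|)$$
whenever the rounding of $t^{(l)}$ lies in $\mathcal T$. We have $0\in\mathcal T$ and $k\to\infty$. By induction, with probability tending to one, all rounded iterates lie in $\mathcal T$. On the event $z_n\le1/e$, the last iterate is then within $2z_n+O_p(\sqrt k/n)$ of $t_*+G^*$.

By (A.5), the scaled error of this run is $\Phi^+G+o_p(1)$. The four versions of $G$ average to $G_n$. Normalizing the averaged index changes it by $O_p(1/\nu)$, which is negligible after multiplication by $\sqrt\nu$. The summands of $G_n$ are bounded, so the Lindeberg theorem completes the proof. □

**Proof of Theorem 2.** Write $\vartheta_0,\hat\vartheta,\tilde\vartheta$ for the values of $\vartheta$ at $\xi_0,\hat\xi,\tilde\xi$. All statements below hold with probability tending to one.

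The eigenvalues of $\hat H$ lie in $[c,C]$. The penalty is at most $\bar p=2.35\lambda^2$, with equality beyond $3.7\lambda$. Hence
$$Q_n(\tilde\xi)\le Q_n(\xi_0)\le|\mathcal A|\bar p+O_p(1).$$
This first gives $|\tilde\vartheta-\vartheta_0|=O_p(\lambda)$, so $|\tilde\vartheta_j|>3.7\lambda$ for $j\in\mathcal A$. These coordinates contribute exactly $|\mathcal A|\bar p$ to the penalty. The same inequality then gives $|\tilde\vartheta-\vartheta_0|=O_p(1)$.

Set the coordinates of $\tilde\xi$ outside $\mathcal A$ to zero and renormalize the index. This moves $\tilde\vartheta$ by at most $2|\tilde\vartheta_{\mathcal A^c}|$. The quadratic term increases by at most $O_p(1)|\tilde\vartheta_{\mathcal A^c}|$, while the penalty falls by at least $\lambda|\tilde\vartheta_{\mathcal A^c}|$. Minimality forces $\tilde\vartheta_{\mathcal A^c}=0$.

Among vectors with support $\mathcal A$, the penalty is constant near $\tilde\xi$. So $\{\hat H(\tilde\vartheta-\hat\vartheta)\}_{\mathcal A}$ is parallel to $(\tilde\gamma,0)_{\mathcal A}$. Projecting off this direction, and using $\Phi(\gamma_0,0)=0$, gives $\{\Phi(\tilde\vartheta-\hat\vartheta)\}_{\mathcal A}=o_p(1)$. Since $\Phi\Phi^+G_n=G_n$, Theorem 1 yields
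$$\Phi_{\mathcal{AA}}(\tilde\vartheta-\vartheta_0)_{\mathcal A}=G_{n,\mathcal A}+o_p(1).$$
Finally, $\gamma_0^\top(\tilde\gamma-\gamma_0)=-|\tilde\gamma-\gamma_0|^2/2$. The component of $(\tilde\vartheta-\vartheta_0)_{\mathcal A}$ in the kernel of $\Phi_{\mathcal{AA}}$ is therefore $o_p(1)$. Lemma 1(a) and $\hat a/a\to1$ finish the proof. □

**Proof of Theorem 3.** We take $\bar a=a$, since a factor of two changes only constants.

As $\omega\le4Ma$, Lemma 2 applies with some $k\asymp\nu^{1/3}$. Together with (C1), it gives $|\check\beta-\beta_0|\le Ca\nu^{-1/3}$ with probability tending to one. Condition on fold 1 and on this event. Some $\xi^*\in\Xi$ then has $\mathrm{dist}(\xi^*,\xi_0)\le\epsilon$. Note that $n^{-1/2}\le\epsilon=o(a/K)$.

Fix a large $R$ and a candidate $\xi$ with $\mathrm{dist}(\xi,\xi^*)\ge R\epsilon$. Put
$$\ell=\min\{\mathrm{dist}(\xi,\xi^*),a/K\}\ge R\epsilon .$$
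We will prove
$$\Pr(\xi\text{ beats }\xi^*)\le C\exp(-c\ell^2/\epsilon^2). \tag{A.6}$$
Below, $(\xi_1,\xi_2)$ stands for $(\xi,\xi^*)$ in either order.

*Geometry and smoothing.* Write $\gamma^*=\gamma\cos\theta+v\sin\theta$, with a unit vector $v\perp\gamma$ and $\cos\theta\sin\theta\le0$. Then $\Omega$ contains $B(x_0,\eta)$ and the oblique cylinder
$$\{x_0+s(\gamma+v/2)+y:\ |s|\le\eta,\ y\perp\gamma,\ |y|\le\eta/2\}. \tag{A.7}$$
Indeed, on this cylinder $s_\xi=s$ and $|s_{\xi^*}|\le\eta\max(|\cos\theta|,|\sin\theta|)$. By symmetry, the cells of both candidates have probability of order $1/N$.

The operator $\mathcal S$ has rank at most $2K$, norm at most 1 on $L_2$, and norm at most 3 on $L_\infty$ [10]. In particular, $|V_{\xi_1\xi_2}|\le C$. Parseval's identity gives
$$\|(\mathcal Sh)'\|_2\le CK\|h\|_2,\qquad K\|h-\mathcal Sh\|_2\le C\|(h-\mathcal Sh)'\|_2\le C\|h'\|_2. \tag{A.8}$$
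We also have
$$\|\mathcal R_{\xi_1}h(s_{\xi_2})\|\le C(\ell/a)(K\|h\|_2+\|h'\|_2). \tag{A.9}$$
If $\ell=a/K$, this holds because $\mathcal R_{\xi_1}$ is bounded. Otherwise, use the argument of (A.1) and $|\gamma-\gamma^*|+1/N\le C\ell/a$.

*Population quantities.* On $\Omega$, the oscillation of $m-Z^\top\beta_1$ is at most $4\eta M^2+o(1)\le1/(2M)$. Let $h_{\xi_1}$ be the step function of population cell quantiles of $Y-Z^\top\beta_1$. Each value lies between the infimum and supremum of $m-Z^\top\beta_1$ on its cell. Within $1/(2M)$ of that value, the cell distribution has a Lipschitz density of at least $1/M$.

Put
$$\Delta_{\xi_1}=1_\Omega\{m-Z^\top\beta_1-h_{\xi_1}(s_{\xi_1})\},\qquad \varrho_{\xi_1}=\mathrm E\{\psi(e+\Delta_{\xi_1})\mid W\}.$$
Then $\varrho_{\xi_1}$ is $\Delta_{\xi_1}$ times a factor in $[1/M,M]$, and it has mean zero on every $\xi_1$-cell.

Let $\delta^2=\sum_{x_0}\|\Delta_\xi\|^2$. By Lemma 1(b), $\ell+|\beta-\beta_0|\le C\delta$. With $g^\circ(s)=g(x_0^\top\gamma_0+s)$, the Lipschitz bound in (C3) gives $|h_{\xi^*}-g^\circ|\le C\epsilon$ and $|\Delta_{\xi^*}|\le C\epsilon$.

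Let $V^0_{\xi_1\xi_2}$ be $V_{\xi_1\xi_2}$ with $h_{\xi_2}$ in place of $\hat h^{(2)}_{\xi_2}$. Put $c_1'=c_1+K^{-1/2}$. The derivative of the even periodic extension of $g^\circ$ has $L_2$ modulus at most $Cc_1'a$ at distance $1/K$. Jackson's inequality [10] bounds the Fourier tail beyond $K$ by a constant times this modulus. So $\|(g^\circ-\mathcal Sg^\circ)'\|_2\le Cc_1'a$. By (A.8) and (A.9),
$$V^0_{\xi\xi^*}=\mathcal R_\xi g(U)+1_\Omega Z^\top(\beta_0-\beta)+O_2(c_1'\ell+\epsilon).$$
The sum of the first two terms has norm at most $C\delta$. It differs from $\Delta_\xi$ by a function constant on $\xi$-cells. Hence
$$\|V^0_{\xi\xi^*}\|\le C\delta,\qquad \sum_{x_0}\mathrm E(V^0_{\xi\xi^*}\varrho_\xi)\ge\delta^2/M-C\delta(c_1'\ell+\epsilon). \tag{A.10}$$

For the other order, apply Fubini's theorem on (A.7). Along some line of the cylinder, $g(x^\top\gamma_0)$ is a $2Ma$-Lipschitz function $g^\dagger(s)$ with $\|h_\xi-g^\dagger\|_2\le C\delta$. Thus
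$$\mathcal Sh_\xi=h_\xi+(\mathcal Sg^\dagger-g^\dagger)+O_2(\delta).$$
On $\Omega$, the function $h_\xi(s_\xi)$ is within $C\delta$ in norm of $h_{\xi^*}(s_{\xi^*})$, which $\mathcal R_{\xi^*}$ annihilates. The second term contributes at most $C\ell$, by (A.8) and (A.9). Therefore
$$\|V^0_{\xi^*\xi}\|\le C\delta,\qquad |\mathrm E(V^0_{\xi^*\xi}\varrho_{\xi^*})|\le C\delta\epsilon. \tag{A.11}$$

*Sampling errors.* Outside an event of probability $CNe^{-c\sqrt n}\le Ce^{-K}$, each cell contains at least $cn/N$ observations of folds 2 and 3. Given the cell memberships for one candidate and one fold, the empirical cell quantiles are independent.

Each empirical quantile is the cell quantile function evaluated at a uniform order statistic $u$. After clipping, its error is a bounded multiple of $u-\tau$ plus $O\{(u-\tau)^2\}$, with a nonrandom multiplier. It therefore has mean $O(N/n)$ and sub-Gaussian norm $O(\sqrt{N/n})$. Consequently, for every fixed $\chi$,
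$$\int\chi\,(\hat h^{(2)}_{\xi_2}-h_{\xi_2})\quad\text{has sub-Gaussian norm at most }C\|\chi\|_2/\sqrt n. \tag{A.12}$$

Let $1\le x\le\sqrt K$. The function $V^1=V_{\xi_1\xi_2}-V^0_{\xi_1\xi_2}$ is the image of $\hat h^{(2)}_{\xi_2}-h_{\xi_2}$ under a linear map of rank at most $2K$. By (A.8) and (A.9), this map has norm at most $CK\ell/a\le C$. Apply (A.12) through its adjoint, to a $1/2$-net of the unit sphere of its range and to $\varrho_{\xi_1}$. With probability at least $1-Ce^{-x^2}$,
$$\|V^1\|\le C\frac{K\ell}a\sqrt{\frac Kn}=C\ell\sqrt n\,\epsilon,\qquad |\mathrm E(V^1\varrho_{\xi_1})|\le\frac{Cx\delta}{\sqrt n}. \tag{A.13}$$

Now condition on fold 2 and write $V=V_{\xi_1\xi_2}$. Given fold 3, the corresponding summand of $T(\xi_1,\xi_2)$ has mean $\mathrm E(V\varrho_{\xi_1})+\sum_I\Lambda_I(z_I)$, where $z_I$ is the quantile error in cell $I$. With $v_I=\mathrm E|V|1_I$, (C2) gives
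$$|\Lambda_I(z)|\le Cv_I|z|,\qquad |\Lambda_I(z)-\Lambda_I'(0)z|\le Cv_Iz^2 .$$
Since $\sum v_I\le\|V\|$ and $\sum v_I^2\le C\|V\|^2/N$, the sum $\sum_I\Lambda_I(z_I)$ has sub-Gaussian norm at most $C\|V\|/\sqrt n$. Apply Bernstein's inequality to fold 4. With probability at least $1-Ce^{-x^2}$, the summand is then within $C(x\|V\|/\sqrt n+x^2/n)$ of $\mathrm E(V\varrho_{\xi_1})$.

*Conclusion.* Combining this with (A.10), (A.11) and (A.13), with probability at least $1-Ce^{-x^2}$,
$$T(\xi,\xi^*)-T(\xi^*,\xi)\ge\delta^2/M-C\delta(c_1'\ell+x\epsilon)-Cx^2\epsilon^2 .$$
Take $x=c\ell/\epsilon$ with $c$ small. Then $x\ge1$ for large $R$, and $x\le\nu/K^{5/2}\le\sqrt K$. Since $\ell\le C\delta$, the right side is positive when $c_1$ is small. This proves (A.6).

At most $(3j)^{p+q}$ candidates lie within $j\epsilon$ of $\xi^*$, and $|\Xi|\le\nu^{p+q}$. Hence
$$\Pr\{\mathrm{rad}(\xi^*)\ge R\epsilon\}\le C\sum_{j\ge R-1}j^{p+q}e^{-cj^2}+C\nu^{p+q}e^{-c\nu^2/K^5}.$$
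The first term is small for large $R$. The second tends to zero for small $c_2$, because $\nu^2/K^5\ge c_2^{-5}\ln\nu$. One of $\hat\xi_T,\xi^*$ beats the other, so $\mathrm{dist}(\hat\xi_T,\xi^*)\le\mathrm{rad}(\xi^*)=O_p(\epsilon)$. Dividing by $a$ proves the theorem. □

For the lower bounds, let $\bar P_\theta$ be the law of the sample when the signs in (3) are independent and uniform. Put
$$\zeta=\bar a\|\phi\|_\infty/K,\qquad \dot U=X^\top\dot\gamma_\theta,\qquad \iota=\tau(1-\tau)\mathrm E\dot U^2,$$
where $\dot\gamma_\theta=d\gamma_\theta/d\theta$. The variable $Z$ carries no information and is ignored.

The density of $U$ and its product with $\mathrm E(\dot U^2\mid U=u)$ are uniformly continuous. Averaging over the periods of $\phi$ gives the formula for $a^2$ after (3). Uniformly in $\sigma$, it also gives
$$\mathrm E\dot U^2\phi'(KU)^2\to\mathrm E\dot U^2,\qquad \mathrm E\dot U^2g_\sigma'(U)^2/a^2\to\mathrm E\dot U^2 . \tag{A.14}$$
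Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 6.** *If $K\to\infty$, then $H(\bar P_\theta,\bar P_{\theta'})\le|\theta-\theta'|\sqrt{\mathcal I}/2$, where*
$$\sqrt{\mathcal I/\bar\nu}\le\big[\iota\{\kappa^2+\alpha^2(1-e^{-C\bar\nu/K^3})(1+o(1))\}\big]^{1/2}+C\sqrt\zeta .$$

*Proof.* The mixture density is positive and locally Lipschitz in $\theta$. Let $\mathcal I$ be its Fisher information, which does not depend on $\theta$ by rotation invariance. The first claim follows by integrating the derivative of the square root of the density.

The posterior law of $\sigma$ depends on the data only through $\mathcal D=(U_i,Y_i)_{i\le n}$. The score is therefore $\sum_i\dot U_iB_i$, with $B_i=\mathrm E\{\psi(e_i)g_\sigma'(U_i)\mid\mathcal D\}$. Given $\mathcal D$, the $\dot U_i$ are independent and symmetric. Thus $\mathcal I=n\mathrm E(\dot U_1^2B_1^2)$.

The variables $\psi(e_1)$ and $\psi(Y_1-\bar a\kappa U_1)$ differ with probability $O(\zeta)$, and the latter is a function of $\mathcal D$. The posterior mean of $\sigma_j$ is the hyperbolic tangent of half its log-likelihood ratio. Removing observation 1 changes that ratio by at most $2\zeta$. Let $\hat\sigma_j$ be the posterior mean based on observations $2,\dots,n$. Then
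$$B_1/\bar a=\psi(e_1)\{\kappa+\alpha\phi'(KU_1)\hat\sigma_{\lfloor KU_1\rfloor}\}+O_2(\sqrt\zeta).$$

The $\hat\sigma_j$ have mean zero and are independent of $(X_1,e_1)$. Let $p_\pm$ be the densities of observations $2,\dots,n$ given $\sigma_j=\pm1$, with the other signs fixed. By the Cauchy–Schwarz inequality,
$$\mathrm E\hat\sigma_j^2=1-\int\frac{2p_+p_-}{p_++p_-}\le1-\Big(\int\sqrt{p_+p_-}\Big)^2 .$$
For one observation, the two laws differ by a shift of at most $2\zeta$ on a set of probability at most $C/K$. Their affinity is at least $1-C\zeta^2/K$. Hence $\mathrm E\hat\sigma_j^2\le1-e^{-C\bar\nu/K^3}$, and (A.14) completes the proof. □

**Proof of Theorem 4.** (i) Under the reference law, $\Phi=\Sigma$. By symmetry and (A.14), $(\dot\gamma_\theta,0)$ is an eigenvector with eigenvalue $\iota+o(1)$. The same holds in the submodel with support $\{1,2\}$.

Put $c_n^2=\bar\nu\iota(1+\alpha^2)$, $\theta_0=\pi/4$ and $\theta_1=\theta_0+s/c_n$. Suppose an estimator has either limit law along all sequences. The convergence is then uniform in the signs, so it also holds under the mixtures. Thus $c_n\dot\gamma_{\theta_0}^\top(\hat\gamma-\gamma_{\theta_0})$ converges to $\mathcal N(0,1)$ under $\bar P_{\theta_0}$ and to $\mathcal N(s,1)$ under $\bar P_{\theta_1}$.

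Hellinger distance does not increase under measurable maps, and it is lower semicontinuous under weak convergence. Lemma 6 gives
$$2(1-e^{-s^2/8})\le\frac{s^2}4\Big(1-\frac{\alpha^2e^{-C}}{1+\alpha^2}\Big).$$
This is false for small $s>0$.

(ii) Here $\zeta\le C/K\le C\bar\nu/K^3$, so $\mathcal I\le C\bar\nu^2/K^3$. For $\theta=cK^{3/2}/\bar\nu$ with $c$ small, the total variation distance between $\bar P_0$ and $\bar P_\theta$ is at most $1/2$. The test that picks whichever of $\gamma_0=(1,0,\dots,0)$ and $\gamma_\theta$ is closer to $\hat\gamma$ must therefore have an error probability of at least $1/4$.

(iii) Now $K\ge\bar\nu^{1/3}$ and $\bar\nu^2/K^5\le3C_0^{-5}\ln K$. In particular, $n\zeta^3\to0$. Let $P_*$ be the law with $g=0$, and put $L_\theta=d\bar P_\theta/dP_*$. For $|s|\le\zeta$,
$$f(e-s)/f(e)-1=s\psi(e)+O\{\zeta^2+\zeta1(|e|\le\zeta)\}.$$
The left side has mean zero. The product of two such terms, at $s$ and $s'$, has mean $\tau(1-\tau)ss'+O(\zeta^3)$. It follows that
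$$\mathrm E_*L_\theta L_{\theta'}\le(1+o(1))\,\mathrm E\exp(\sigma^\top\Gamma\sigma'),$$
where $\sigma,\sigma'$ are independent sign vectors and
$$|\Gamma_{jl}|\le n\zeta^2\Pr(\lfloor KX^\top\gamma_\theta\rfloor=j,\ \lfloor KX^\top\gamma_{\theta'}\rfloor=l).$$

Take $\lceil\sqrt K\rceil$ equally spaced angles in $[0,\pi/8]$. If $\theta=\theta'$, then $\Gamma$ is diagonal. The last expectation is then at most $\exp(C\bar\nu^2/K^5)\le K^{1/4}$, for large $C_0$.

If $\theta\ne\theta'$, two slabs intersect with probability at most $C/(K^2|\theta-\theta'|)\le CK^{-3/2}$. Hence
$$\sum_{j,l}\Gamma_{jl}^2\le C(n\zeta^2)^2K^{-3/2}\le CK^{-1/2}\ln K\to0 .$$
Replacing each sign vector in turn by a standard normal vector bounds the expectation by $\det(I-\Gamma^\top\Gamma)^{-1/2}$, which tends to one.

The average of $L_\theta$ over these angles thus has second moment $1+o(1)$. The corresponding mixture tends to $P_*$ in total variation. The same holds for angles in $[\pi/4,3\pi/8]$. The two mixtures are asymptotically indistinguishable, while their index vectors are a fixed distance apart. This proves (iii). □

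**Proof of Corollary 1.** Put $K_*=\bar a^{-1/(d-1)}$. On $\mathcal H_n$,
$$\omega(t)\le C\bar a(K_*t)^{\min(1,d-1)}. \tag{A.15}$$
For $d\le2$ this is the Hölder condition. For $d>2$, consider any interval of length $1/K_*$. There $g'$ is within $C\bar a$ of its Taylor polynomial, and $g''$ is within $C\bar aK_*$ of the derivative of that polynomial. The polynomial is bounded by $C\bar a$. Markov's polynomial inequality gives $|g''|\le C\bar aK_*$, and (A.15) follows.

The links (3) have Hölder constant at most $C\alpha(K/K_*)^{d-1}$. The class also contains $g(u)=\bar au$. For this link, the Hellinger affinity between the samples at $\theta$ and $\theta'$ is at least $\exp(-C\bar\nu|\theta-\theta'|^2)$. This gives the lower bound $c\bar\nu^{-1/2}$ when $\bar\nu\to\infty$, and rules out consistency when $\bar\nu$ is bounded.

(i) The condition $\bar a/a_n^{\rm or}\to\infty$ is equivalent to $K_*=o(\bar\nu^{1/3})$. By (A.15) it implies (C4), so Theorems 1 and 2 apply. If it fails, then $K_*\ge c\bar\nu^{1/3}$ along a subsequence. If $\bar\nu\to\infty$ along a further subsequence, apply Theorem 4(i) with small $\alpha$. Otherwise $\sqrt\nu(\hat\gamma-\gamma_0)$ is bounded and cannot have a nondegenerate normal limit.

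(ii) We have
$$K_*^5\ln n/\bar\nu^2=(a_n^{\rm con}/\bar a)^{(4d+1)/(d-1)}. \tag{A.16}$$
Take $K=\lceil C'\max(\bar\nu^{1/3},K_*)\rceil$, with $C'\ge2$ so large that (A.15) gives $\omega(1/K)\le c_1a$. By (A.16), Theorem 3 applies when $C$ is large. It gives the rate $\max(\bar\nu^{-1/2},K_*^{3/2}/\bar\nu)$ along every sequence, and hence uniformly. For the lower bound, fix a small $c'$. Use Theorem 4(ii) with $K=c'K_*$ when $c'K_*\ge\bar\nu^{1/3}$, and the linear link otherwise.

(iii) By the remark on the linear link, we may assume $\bar\nu\to\infty$. At $\bar a=a_n^{\rm con}$ we have $\ln\bar\nu\asymp\ln n$, so (A.16) gives $K_*\asymp\bar\nu^{2/5}(\ln\bar\nu)^{-1/5}$. Reducing $\bar a$ to at most $ca_n^{\rm con}$ multiplies $K_*$ by at least $c^{-1/(d-1)}$ and decreases the right side. For small $c$, Theorem 4(iii) applies with $K=c'K_*$. □
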